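# When Is Testing Cheaper than Learning under Truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a $d$-dimensional mean can be tested from $o(d)$ samples after an unknown set has removed an $\varepsilon$-fraction of the probability mass. Earlier work found three sample complexities, $\infty$, $\Theta(d)$ and $\Theta(\sqrt d)$, and located the transitions between them up to constant factors. We treat every noise class that has bounded directional moments of some order $p>2$ and is closed under projections, weak limits and the addition of a Gaussian coordinate. We show that the linear regime ends at the value of a two-dimensional extremal problem. In general, this is not where the $\sqrt d$ regime begins.

Between the two regimes, sub-exponential noise always has sample complexity $\Theta(d^{1-1/k})$ for an integer $k\ge4$ that we characterize. For Gaussian noise, infinitely many of these exponents occur at every $\varepsilon$, and at $\varepsilon=1/10$ there is no linear regime at all. For symmetric noise with bounded moments of order $p<3$, we find a regime with sample complexity $\Theta(d/\log d)$.

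## 1 Introduction

Learning a mean in $\mathbb R^d$ takes $\Theta(d)$ samples, whereas testing whether it vanishes takes $\Theta(\sqrt d)$. Truncation puts this saving at risk. Suppose that we see samples from $P(\cdot\mid S)$, where $P$ has mean $\mu$ and all we know about $S$ is that $P(S)\ge1-\varepsilon$. We must decide between
$$H_0:\mu=0\qquad\text{and}\qquad H_1:\|\mu\|\ge\alpha .$$

Canonne, Gouleakis, Wang and Yang (2025) studied Gaussian noise. Wang, Oliveira and Gouleakis (2026) studied noise with finite moments and regular directional medians. Both papers give a diagram with three regimes: as $\alpha$ grows, testing is impossible, then as hard as learning, then as cheap as without truncation. Their boundaries are determined up to constant factors, which leaves the basic question open: *exactly when is testing cheaper than learning, and by how much?*

Let $b$ be the largest shift of the mean that truncation can cause. If $\alpha\le b$, the adversary can make the observed mean vanish, which gives the known linear lower bound. If $\alpha>2b$, the length of the observed mean decides the problem, which gives the known $\sqrt d$ test. In between, the observed mean is nonzero and can have the same length under both hypotheses. Its direction cannot be learned from $o(d)$ samples. We show that the distribution of the data *along* that direction can be learned nevertheless, and that this step can be iterated.

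**Table 1.** Sample complexity for fixed $\varepsilon,\alpha$ as $d\to\infty$. Theorem 4 has a proviso on the second column when $p<4$. The rate $d/\log d$ is proved for $\sqrt{b^2+25\varepsilon^2}\le\alpha<2b$.

| Noise | $\alpha\le\alpha_{\rm floor}$ | $\alpha_{\rm floor}<\alpha\le\alpha_{\rm lin}$ | $\alpha_{\rm lin}<\alpha\le2b$ | $\alpha>2b$ |
|---|---|---|---|---|
| Moments of order $p>2$ | $\infty$ | $\Theta(d)$ | $o(d)$ | $O(\sqrt d)$ |
| Sub-exponential | $\infty$ | $\Theta(d)$ | $\Theta(d^{1-1/k})$, $k\ge4$ | $\Theta(\sqrt d)$ |
| Symmetric, $2<p<3$ | $\infty$ | $\Theta(d)$ | $\Theta(d/\log d)$ | $\Theta(\sqrt d)$ |

**Informal Theorem (The Boundary).** *Testing is as hard as learning exactly when the adversary can split the signal into two orthogonal parts, as follows. The first coordinate of the truncated data has a law that is possible under the null. The second has conditional mean zero given the first. Otherwise $o(d)$ samples suffice (Theorem 4).*

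**Informal Theorem (The Rates).** *For sub-exponential noise, every sublinear rate is $\Theta(d^{1-1/k})$. Here $k$ is the least size for which the tree moments $\mathbb E\prod_{ij\in T}\langle X_i,X_j\rangle$ separate the hypotheses (Theorem 8). Gaussian noise has infinitely many such regimes (Theorem 11). Heavy tails can reduce the saving to a factor $\log d$ (Theorem 12).*

These results do not contradict the earlier theorems, since the new regimes lie in the constant-factor gap that those theorems leave. For Gaussian noise and small $\varepsilon$, they occupy about half of the interval $(0,2b]$ on which $O(\sqrt d)$ samples are insufficient.

## 2 Related Work

**Testing under truncation.** The two papers above are the closest to ours. Their linear lower bound uses a hidden direction with mean zero (Diakonikolas, Kane and Stewart, 2017, Proposition 7.1), and Lemma 5 is a conditional version of that argument. The use of random truncation sets to prove impossibility comes from Daskalakis et al. (2018).

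**Contamination and missing data.** Canonne et al. (2023) determine the rates of Gaussian mean testing under contamination. Diakonikolas, Kane and Pittas (2026) and Verchand et al. (2026) study computational limits of estimation when data are missing not at random.

**Inference with fewer samples than dimensions.** Kong and Valiant (2018) use path statistics to estimate explained variance at rates of the form $d^{1-1/k}$, and prove lower bounds for that problem. Lemma 9 extends their variance calculation from paths to trees. Tree polynomials also govern approximate message passing (Montanari and Wein, 2022). The iterative discovery of a subspace appears in multi-index models (Troiani et al., 2024). The conditional-mean property in Definition 3 is called self-consistency by Tarpey and Flury (1996).

**Borrowed techniques.** We cancel Gaussian noise with imaginary noise, as in Stefanski and Cook (1995). Proposition 10 adapts the cavity method (Talagrand, 2011) to the Hellinger affinity of two mixtures. The lower bound in Theorem 12 matches Fourier transforms near the origin, as is standard in deconvolution (Fan, 1991).

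## 3 Notations and Preliminaries

We write $\varphi$ for the standard Gaussian density, $\Phi$ for its distribution function on $\mathbb R$, and $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. For a centered law $P$, put $\nu_{P,p}=\sup_{\|v\|=1}(\mathbb E_P|\langle v,Y\rangle|^p)^{1/p}$. Constants may depend on all fixed parameters, including $\varepsilon\in(0,1)$ and $\alpha>0$, but never on $d$ or $n$.

**Definition 1 (Noise class).** A *noise class* is a nonempty family $\mathcal P$ of centered laws on the spaces $\mathbb R^d$, $d\ge1$, with three properties.

- **(C1)** It is closed under the maps $Y\mapsto OY$ with $OO^\top=I$, and under weak limits in each dimension.
- **(C2)** For some $\sigma>0$, it is closed under the *padding* $P\mapsto P\otimes N(0,\sigma^2)$.
- **(C3)** For some $p>2$, $\sup_{P\in\mathcal P}\nu_{P,p}<\infty$.

It is *sub-exponential* if $\sup_P\nu_{P,q}=O(q)$ for $q\ge1$. In the general arguments we rescale so that $\sigma=1$.

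Examples are the standard Gaussians, the isotropic log-concave laws, and the centrally symmetric laws with $\nu_{P,p}\le1$. For the last class, (C2) follows from the inequality $\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2$, valid for centered $Z$ independent of $Y$ (Rio, 2009).

**The truncation model.** The untruncated law is a translate by $\mu$ of an unknown member of $\mathcal P$. Let $n^*=n^*(d,\alpha)$ be the least sample size at which some test errs with probability at most $1/3$, for every such law and every set of mass at least $1-\varepsilon$.

Let $\mathcal Q(\mu)$ consist of the probability laws $Q$ with $(1-\varepsilon)Q\le P(\cdot-\mu)$ for some $P\in\mathcal P$. We call members of $\mathcal Q(0)$ *null laws*. Every truncated law belongs to $\mathcal Q(\mu)$, and our tests work on this larger set. The next lemma lets us use it in lower bounds too, since padded laws have no atoms.

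**Lemma 2.** *If $P$ has no atoms and $(1-\varepsilon)Q\le P$, then $Q^{\otimes n}$ is a total variation limit of mixtures of laws $P(\cdot\mid S)^{\otimes n}$ with $P(S)=1-\varepsilon$.*

**Bias and large signals.** Let $b$ be the largest absolute mean of a one-dimensional null law. By projection, $\|\mathbb E_QX-\mu\|\le b$ for all $Q\in\mathcal Q(\mu)$.

Write $m=\mathbb E_QX$. The statistic $\binom n2^{-1}\sum_{i<j}\langle X_i,X_j\rangle$ has mean $\|m\|^2$ and variance $O(\|m\|^2/n+d/n^2)$ (Wang et al., 2026, Lemma 3). Hence $O(\sqrt d)$ samples suffice when $\alpha>2b$. By running this test first, we may assume $\|\mu\|\le2b+1$ in all other upper bounds.

In each fixed dimension, the pairs $(\mu,Q)$ with $\|\mu\|\le 2b+1$ and $Q\in\mathcal Q(\mu)$ form a weakly compact set. Moments of order below $p$ are continuous on this set.

## 4 The Boundary of the Learning-Hard Regime

### 4.1 A Planar Obstruction

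Let $\alpha_{\rm floor}$ be the largest $|\mu|$ for which $\mathcal Q(\mu)$ and $\mathcal Q(0)$ intersect in dimension one.

**Definition 3 (Obstruction).** An *obstruction of strength $\|\mu\|$* is a law $Q\in\mathcal Q(\mu)$ on $\mathbb R^2$ under which $X_1$ has a null law and $\mathbb E[X_2\mid X_1]=0$. Let $\alpha_{\rm lin}=\alpha_{\rm lin}(\varepsilon)$ be the largest strength of an obstruction.

These maxima exist by compactness. In an obstruction, $|\mu_1|\le\alpha_{\rm floor}$ and $|\mu_2|\le b$. Padding attains either bound separately. Therefore
$$\max\{b,\alpha_{\rm floor}\}\le\alpha_{\rm lin}\le\sqrt{b^2+\alpha_{\rm floor}^2}.\tag{4.1}$$

**Theorem 4 (The boundary).** *For every noise class, as $d\to\infty$:*

1. *If $\alpha\le\alpha_{\rm floor}$, then $n^*=\infty$.*
2. *If $\alpha_{\rm floor}<\alpha\le\alpha_{\rm lin}$, then $n^*=\Theta(d)$. When $p<4$, the lower bound is asserted under the condition that $\alpha\le\alpha_{\rm lin}(\varepsilon')$ for some $\varepsilon'<\varepsilon$.*
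3. *If $\alpha>\alpha_{\rm lin}$, then $n^*=o(d)$.*

Since $\alpha_{\rm lin}$ is monotone in $\varepsilon$, for all but countably many $\varepsilon$ the proviso excludes at most the endpoint $\alpha=\alpha_{\rm lin}$.

**Lemma 5 (Linear lower bound).** *If an obstruction of strength at least $\alpha$ has $\mathbb EX_2^4<\infty$, then $n^*=\Omega(d)$.*

### 4.2 What a Sublinear Sample Reveals

Let $\mathcal F=\{\cos,\sin\}$. A *word* is an expression built from $0$ by rational linear combinations and the operations
$$w\longmapsto\mathbb E_Q\big[X\,f(\langle w,X\rangle)\big],\qquad f\in\mathcal F .$$
Each word evaluates to a vector $w(Q)$. For example, the mean of $Q$ is a word. The *invariants* of $Q$ are the countably many numbers $\|w\|^2$ and $\mathbb E_Qf(\langle w,X\rangle)$.

**Lemma 6 (Estimating invariants).** *Fix an invariant, $p>2$ and $K,\delta,\eta>0$. For all large $d$, the invariant can be estimated from $\delta d$ samples, to accuracy $\eta$ and with probability $1-\eta$. This holds uniformly over laws $Q$ with $\sup_{\|v\|=1}\|\langle v,X\rangle\|_p\le K$.*

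**Lemma 7 (Equal invariants give an obstruction).** *Let $Q_{0,j}$ be null laws and let $Q_{1,j}\in\mathcal Q(\mu_j)$, in arbitrary dimensions, with $\alpha\le\|\mu_j\|\le2b+1$. Suppose that, for every invariant, the difference between its values at $Q_{0,j}$ and $Q_{1,j}$ tends to zero. Then $\alpha\le\alpha_{\rm lin}$. For a sub-exponential class, the same holds with $\mathcal F=\{1,x,x^2,\dots\}$.*

*Proof of Theorem 4.* For part 1, pad a common law and apply Lemma 2.

Now let $\alpha>\alpha_{\rm floor}$. In dimension one, the null laws and the laws with $\alpha\le|\mu|\le2b+1$ form disjoint weakly compact sets. Their Kolmogorov distance is therefore some $\eta>0$. Accept if every projection of the empirical measure is within $\eta/3$ of a null law. By the VC inequality for halfspaces, $O(d/\eta^2)$ samples suffice.

Lemma 5 gives the matching lower bound when $p\ge4$. When $p<4$, start with an obstruction at level $\varepsilon'$. For each value of $X_1$, delete the mass with $|X_2|>R$. Then scale down the mass on one side of zero to restore conditional mean zero. By dominated convergence, the total mass lost tends to zero as $R\to\infty$. For large $R$, normalization gives an obstruction at level $\varepsilon$ with bounded $X_2$, and Lemma 5 applies.

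Finally let $\alpha>\alpha_{\rm lin}$, and enumerate the invariants. By Lemma 7 there is a $J$, independent of dimension, such that every null and every alternative differ by at least $1/J$ in one of the first $J$ invariants. Estimate these to accuracy $1/(3J)$, and accept if the estimates are that close to the values of some null law. By Lemma 6, $\delta d$ samples suffice for every $\delta>0$ and all large $d$. ∎

**Remark (Median regularity).** Without (C2), the same proof gives $n^*=o(d)$ whenever $\alpha^2>b^2+\alpha_{\rm floor}^2$. It therefore applies to the weak closure of the class of Wang et al. (2026), with bounded $p$-th moments and median regularity constants $c,r$. There $\alpha_{\rm floor}\le2\varepsilon/c$ for $\varepsilon<cr$, by their median stability bound. Testing is thus sublinear for $\alpha^2>b^2+4\varepsilon^2/c^2$.

## 5 Exact Rates between $\sqrt d$ and $d$

### 5.1 Light Tails

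For a tree $T$ and independent $X_i\sim Q$, define the *tree moment*
$$m_T(Q)=\mathbb E\prod_{\{i,j\}\in E(T)}\langle X_i,X_j\rangle .$$
Let $\alpha_k$ be the largest $\|\mu\|$ such that some law in $\mathcal Q(\mu)$ and some null law agree on all trees with at most $k$ vertices. The dimensions are unrestricted, and $\alpha_1=\infty$.

**Theorem 8 (All sublinear rates).** *For a sub-exponential noise class, $\alpha_2=\alpha_3=2b$ and $\alpha_k\downarrow\alpha_{\rm lin}$. For every $k\ge2$,*
$$n^*=\Theta\big(d^{1-1/k}\big)\qquad\text{whenever }\ \alpha_k<\alpha\le\alpha_{k-1}.$$

Theorems 4 and 8 determine the order of $n^*$ for every $\alpha$, endpoints included. In particular, the exponent $2/3$ never occurs.

**Lemma 9 (Tree statistics).** *Suppose that $\sup_{\|v\|=1}\|\langle v,X\rangle\|_q\le K_q$ for every $q$. If $T$ has at most $k$ vertices, the $U$-statistic for $m_T$ has variance $O\big(\sum_{j=1}^kd^{j-1}/n^j\big)$.*

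For the converse, we hide a law $A$ on $\mathbb R^r$ in a random subspace. Let $\theta$ be a uniformly random $d\times r$ matrix with orthonormal columns. Draw independent $a_i\sim A$ and $g_i\sim N(0,I_d)$, and let $\mathbb P_A^n$ be the joint law of
$$x_i=\theta a_i+(I-\theta\theta^\top)g_i,\qquad i\le n.\tag{5.1}$$
Given $\theta$, these are independent samples from a padded and rotated copy of $A$.

**Proposition 10 (Only tree moments are visible).** *Let $A_0,A_1$ be laws on $\mathbb R^r$ with exponential tails that agree on all trees with fewer than $k$ vertices. Then*
$$\mathrm{TV}(\mathbb P^n_{A_0},\mathbb P^n_{A_1})^2\le Cn/d^{1-1/k}.$$

No density or smoothness is assumed. If the means are nonzero and $n\gg\sqrt d$, both mixtures are far from the standard Gaussian, so the usual comparison with that law is unavailable. We instead follow their Hellinger affinity as samples are added.

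### 5.2 Gaussian Noise

Put $b(\eta)=\varphi(\Phi^{-1}(\eta))/(1-\eta)$, with $b(0)=0$, and
$$I(a,\eta)=\int\min\{\varphi(x),(1-\eta)\varphi(x-a)\}\,dx .$$

**Theorem 11 (The Gaussian diagram).** *For standard Gaussian noise, $b=b(\varepsilon)$, $\alpha_{\rm floor}=2\Phi^{-1}\big(\frac{1+\varepsilon}2\big)$, and*
$$\alpha_{\rm lin}=\max\Big\{\sqrt{a^2+b(\eta)^2}:\ a\ge0,\ 0\le\eta\le\varepsilon,\ I(a,\eta)\ge1-\varepsilon\Big\}.\tag{5.2}$$
*Moreover:*

1. *$\alpha_4<2b$. Thus the rate jumps from $\sqrt d$ to $d^{3/4}$ at $\alpha=2b$.*
2. *$\alpha_k>\alpha_{\rm lin}>b$ for every $k$. Thus infinitely many exponents occur.*
3. *The linear regime is nonempty at $\varepsilon=1/100$ and empty at $\varepsilon=1/10$.*

By (4.1), $\alpha_{\rm lin}\sim b\sim\varepsilon\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$.

### 5.3 Heavy Tails

When third moments are unconstrained, a little mass placed far away can erase all higher-moment differences. A logarithmic saving remains.

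**Theorem 12 (A logarithmic saving).** *Let $\mathcal P$ be the centrally symmetric laws with $\nu_{P,p}\le1$, where $2\le p<3$, and let $\varepsilon\le1/10$. Then $b=2^{-1/p}\varepsilon^{1-1/p}/(1-\varepsilon)$, and*
$$n^*=\Theta(d/\log d)\qquad\text{whenever }\ \sqrt{b^2+25\varepsilon^2}\le\alpha<2b .$$

As $\varepsilon\to0$, this interval covers all but a vanishing fraction of $(b,2b)$. The proof does not use (C3), so $p=2$ is allowed.

## 6 Conclusion and Open Directions

A one-dimensional problem decides whether testing under truncation is possible. A two-dimensional problem decides whether it is cheaper than learning. For light tails, tree moments then give the exact order of the sample complexity.

Our results are for fixed $\varepsilon$ and $\alpha$, and several constants come from compactness. Rates that are uniform near the thresholds remain open. So does the exact heavy-tailed rate just above $\alpha_{\rm lin}$, where the repeated deconvolution in Lemma 6 suggests that iterated logarithms may appear.

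## References

- C. Canonne, T. Gouleakis, Y. Wang, J. Q. Yang (2025). Gaussian mean testing under truncation. arXiv:2504.04682.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan (2023). The full landscape of robust mean testing. *FOCS*.
- C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.
- I. Diakonikolas, D. Kane, T. Pittas (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- W. Kong, G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- A. Montanari, A. Wein (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
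- E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
- M. Sampford (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- L. Stefanski, J. Cook (1995). Simulation-extrapolation: the measurement error jackknife. *JASA* 90.
- M. Talagrand (2011). *Mean Field Models for Spin Glasses*. Springer.
- T. Tarpey, B. Flury (1996). Self-consistency: a fundamental concept in statistics. *Statist. Sci.* 11.
- E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- K. Verchand, A. Pensia, S. Haque, R. Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
- Y. Wang, R. I. Oliveira, T. Gouleakis (2026). Mean testing under truncation beyond Gaussian. arXiv:2605.01335.

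## Appendix A. Deferred Preliminaries

### A.1 Proof of Lemma 2

Identify $(\mathbb R^d,P)$ with $[0,1]$ under Lebesgue measure, and put $w=(1-\varepsilon)\,dQ/dP\in[0,1]$. Cut $[0,1]$ into $N$ equal intervals, and let $w_N$ be the average of $w$ on each. View each interval as a circle, and keep an independent, uniformly placed arc of relative length $w_N$.

The union $S$ of the arcs has mass exactly $1-\varepsilon$. At $n$ points in distinct intervals, the resulting mixture has density $\prod_i\big(w_N(x_i)/(1-\varepsilon)\big)$. Let $N\to\infty$ and use $w_N\to w$ in $L^1$. ∎

### A.2 The Likelihood of a Hidden Subspace

In (5.1), let $n\le d/2$ with $d$ large. Let $\mathbf x,\mathbf a$ be the matrices with rows $x_i,a_i$, put $\Gamma_n=\mathbf x\mathbf x^\top$, and write $\gamma$ for the standard Gaussian law.

Given $\mathbf a$, the law of $\mathbf x$ is rotation invariant and $\Gamma_n-\mathbf a\mathbf a^\top$ is Wishart with $d-r$ degrees of freedom. The conditional density $L_{\mathbf a}$ relative to $\gamma$ is therefore a ratio of Wishart densities. It is continuous in $\mathbf a$, symmetric in the pairs $(x_i,a_i)$, and independent of $A$.

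When $A=N(0,I_r)$, the matrix $\mathbf x\sim\gamma$ is independent of $\theta$, and $\mathbf a=\mathbf x\theta$. Bayes' rule gives
$$L_{\mathbf a}(\mathbf x)=\pi(\mathbf a\mid\mathbf x)\Big/\prod_i\varphi(a_i),\tag{A.1}$$
where $\pi(\cdot\mid\mathbf x)$ is the density of $\mathbf x\theta$ for uniform $\theta$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 5

Under both hypotheses, give the first coordinate the law of $X_1$. Under the null, pad it. Under the alternative, hide $X_2$ in the other $d-1$ coordinates as in (5.1), with $r=1$.

Given the first coordinates, the hidden values $a_i$ are independent and centered, with variances $s_i^2$. Fix a small $\eta>0$. For a large constant $B$, the event
$$\mathcal E=\Big\{\sum_i a_i^4\le Bn,\ \sum_i s_i^4\le Bn\Big\}$$
has probability at least $1-\eta$.

Let $R$ be the inner product of two independent uniform unit vectors in $\mathbb R^{d-1}$. By (A.1) and the bivariate normal density,
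$$\mathbb E_\gamma L_{\mathbf a}L_{\mathbf a'}=\mathbb E_R\,(1-R^2)^{-n/2}\exp\frac{2R\langle\mathbf a,\mathbf a'\rangle-R^2(\|\mathbf a\|^2+\|\mathbf a'\|^2)}{2(1-R^2)}\le\mathbb E_R\,(1-R^2)^{-n/2}e^{t\langle\mathbf a,\mathbf a'\rangle},$$
where $t=R/(1+|R|)$. This holds for almost all $\mathbf a,\mathbf a'$, and Fatou's lemma extends the bound to all of them.

Let $\mathbf a'$ be a conditionally independent copy of $\mathbf a$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, conditionally on the first coordinates,
$$\mathbb E\exp\Big(t\langle\mathbf a,\mathbf a'\rangle-\tfrac{t^2}2\sum_i a_i^2a_i'^2\Big)\le\exp\Big(\tfrac{t^2}2\sum_i s_i^4\Big).$$
Hence the restricted likelihood ratio $\tilde L=\mathbb E_{\mathbf a}[L_{\mathbf a}1_{\mathcal E}]$ satisfies, under the null,
$$\mathbb E\tilde L^2\le\mathbb E_R\,(1-R^2)^{-n/2}e^{BnR^2}\le\mathbb E_R\,(1-R^2)^{-(B+1/2)n}.$$
The density of $R$ is proportional to $(1-R^2)^{(d-4)/2}$. The last expression is therefore at most $1+\eta$ when $n\le cd$ with $c$ small. Since $\mathbb E\tilde L\ge1-\eta$, the total variation distance is at most $\eta+\sqrt{3\eta}<1/3$. Lemma 2 finishes the proof. ∎

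### B.2 Proof of Lemma 6

Assume $p\le3$. Discarding samples with $\|X\|^2>Md$ removes mass at most $K^2/M$. The operations that form words are $K^2$-Lipschitz. By Cauchy–Schwarz and induction, each word and invariant therefore changes by $O(M^{-1/2})$. So we may fix a large $M$ and assume $\|X\|^2\le Md$, at the cost of doubling $K$.

For independent $X,X'$ and any matrix $A$ with $\|A\|\le1$, we then have
$$\mathbb E|X^\top AX'|^3\le(Md)^{3-p}K^p(Md)^{p/2}=o(d^2).\tag{B.1}$$
Below, $n$ is a fixed positive multiple of $d$. We write $W_1$ for Wasserstein distance in the Euclidean norm. All limits are uniform in $Q$.

**Step 1: a central limit theorem.** Let $g$ be bounded by a constant, and let $Y_i$ be independent copies of $Y=(Xg(X)-\mathbb E[Xg(X)])/n$. We claim that
$$W_1\Big(\sum_{i\le n}Y_i,\ N(0,n\operatorname{Cov}Y)\Big)\to0.\tag{B.2}$$

Let $Y'$ be centered Gaussian with the covariance of $Y$. Fix $\beta>0$, and let $G\sim N(0,s^2I)$ with $s^2=\beta^2/d$. Write $\ell,\ell'$ for the densities of $Y+G$ and $Y'+G$ relative to $G$. The first two moments agree, so
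$$\|\ell-\ell'\|_2^2=\sum_{j\ge3}\frac{\|\mathbb EY^{\otimes j}-\mathbb EY'^{\otimes j}\|_F^2}{j!\,s^{2j}}\le2\sum_{j\ge3}\frac{\mathbb EV^j+\mathbb EV'^j}{j!},$$
where $V=\langle Y_1,Y_2\rangle/s^2$ and $V'=\langle Y_1',Y_2'\rangle/s^2$.

The variable $V$ is bounded, and the argument for (B.1) gives $\mathbb E|V|^3=o(1/d)$. Also $\mathbb Ee^{V'}=\prod_{i\le d}(1-\lambda_i^2)^{-1/2}$, where $\lambda_i=O(1/d)$ are the eigenvalues of $\operatorname{Cov}Y/s^2$. The terms involving $V'$ thus sum to $O(d^{-2})$. Hence $\|\ell-\ell'\|_2=o(d^{-1/2})$.

For a 1-Lipschitz function $h$, the Gaussian Poincaré inequality gives $\operatorname{Var}h(y+G)\le s^2$ for every $y$. Replacing one $Y_i$ by $Y_i'$ therefore changes $\mathbb Eh(G+\sum Y_i)$ by at most $s\|\ell-\ell'\|_2=o(1/d)$. All $n$ replacements cost $o(1)$, and removing $G$ from both sides costs $2\beta$. Since $\beta$ is arbitrary, (B.2) follows.

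**Step 2: noisy copies of words.** We prove the following by induction. For every word $w$ and all $\delta,\eta>0$, there are a constant $B$ and a statistic $\hat w$ of at most $\delta d$ samples such that
$$W_1(\hat w,N(w',\Gamma))\to0,\qquad\|w'-w\|\le\eta,\qquad\Gamma\preceq BI/d.\tag{B.3}$$
Here $w'$ and $\Gamma$ may depend on $Q$. The zero word is trivial, and linear combinations are handled with independent batches.

Consider the word $\mathbb E[Xf(\langle w,X\rangle)]$. Take independent copies $\hat w_1,\hat w_2$, each using a third of the sample budget, and put
$$\xi=\tfrac12(\hat w_1+\hat w_2),\qquad\xi'=\tfrac12(\hat w_1-\hat w_2),\qquad g(x)=f(\langle\xi,x\rangle)\,\chi(\langle\xi',x\rangle).$$
Here $\chi$ is smooth and compactly supported, with $0\le\chi(z)\le e^z$ and $\chi(z)=e^z$ on a large interval. Our statistic is $n^{-1}\sum_iX_ig(X_i)$, computed on the remaining batch.

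Changing $g$ to $\tilde g$ changes the statistic by at most $(K^2+Md/n)^{1/2}\|g-\tilde g\|_{L^2(Q)}$ in $L^2$. The map $(\xi,\xi')\mapsto g\in L^2(Q)$ is Lipschitz. At a cost of $o(1)$, we may therefore take $\xi\sim N(w',\Gamma/2)$ and $\xi'\sim N(0,\Gamma/2)$, independently.

Put $v=x^\top\Gamma x/2\le BM$. For a standard normal $Z$,
$$\mathbb Eg(x)=f(\langle w',x\rangle)\,e^{-v/2}\,\mathbb E\chi(\sqrt vZ).$$
Choose $\chi$ so that this is within $\eta$ of $f(\langle w',x\rangle)$. Then $\mathbb E_X[X\,\mathbb Eg(X)]$ is within $(K+K^2)\eta$ of the new word.

It remains to show that the fluctuations are Gaussian. Write $g(x)=F(z(x))$ with $z(x)=(\langle\xi,x\rangle,\langle\xi',x\rangle)$. The cross-covariance of $z(x)$ and $z(x')$ is $\kappa I_2$, where $\kappa=x^\top\Gamma x'/2$. Decompose $g=\mathbb Eg+g_1+g_2$, where
$$g_1(x)=\big\langle\mathbb E\nabla F(z(x)),\,z(x)-\mathbb Ez(x)\big\rangle$$
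is the orthogonal projection onto centered linear functions of $(\xi,\xi')$.

By Gaussian integration by parts, the $j$-th derivative of $\mathbb E[F(z)F(z')]$ with respect to $\kappa$ is $\mathbb E\langle\nabla^jF(z),\nabla^jF(z')\rangle$. Since $F$ has bounded derivatives, Taylor's theorem gives
$$|\mathbb E\,g_2(x)g_2(x')|\le C\kappa^2,\qquad|\operatorname{Cov}(g(x)^j,g(x')^j)|\le C|\kappa|\quad(j=1,2).\tag{B.4}$$
Put $S=\mathbb E_X[XX^\top g(X)^2]$. By (B.1) and Hölder's inequality,
$$\mathbb E\|\mathbb E_X[Xg_2]\|^2\le C\,\mathbb E\big[|\langle X,X'\rangle|\kappa^2\big]=o(1),\qquad\mathbb E\|S-\mathbb ES\|_F^2\le C\,\mathbb E\big[\langle X,X'\rangle^2|\kappa|\big]=o(d).$$
The vector $\mathbb E_X[Xg_1]$ is the image of $(\xi-w',\xi')$ under a deterministic linear map of bounded norm. It is therefore Gaussian, with covariance of norm $O(1/d)$.

Given $(\xi,\xi')$, Step 1 replaces the centered sampling error by $N(0,S/n)$. The rank-one difference between $S$ and the covariance costs only $O(n^{-1/2})$. We may further replace $S$ by $\mathbb ES$, because the Powers–Størmer inequality gives
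$$\tfrac1n\,\mathbb E\|S^{1/2}-(\mathbb ES)^{1/2}\|_F^2\le\tfrac{\sqrt d}n\,\mathbb E\|S-\mathbb ES\|_F=o(1).$$
Up to $o(1)$, the statistic is thus a constant plus two independent Gaussian vectors, each with covariance of norm $O(1/d)$. After rescaling $\eta$, this proves (B.3).

**Step 3: invariants.** By (B.3), $\langle\hat w_1,\hat w_2\rangle-\|w'\|^2\to0$ in probability. After the Gaussian replacement, $n^{-1}\sum_ig(X_i)$ has mean within $(1+K)\eta$ of $\mathbb Ef(\langle w,X\rangle)$. By (B.4), its variance is $O(1/n+\mathbb E|\kappa|)=o(1)$. ∎

### B.3 Proof of Lemma 7

Pass to a subsequence along which all inner products among $\mu_j$ and the vectors $w(Q_{1,j})$ converge. Realize the limits by vectors $\bar\mu,\bar w$ in a Hilbert space. Let $u$ be the projection of $\bar\mu$ onto the closed span of the $\bar w$, and choose words $w_l$ with $\bar w_l\to u$. Put $a=\|u\|$ and $c=\|\bar\mu-u\|$, so that $a^2+c^2\ge\alpha^2$.

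For rational $q$ and $f\in\mathcal F$, consider the word $z_l=\mathbb E[Xf(q\langle w_l,X\rangle)]$. The norms $\|\bar z_l\|$ are bounded in $l$. Hence
$$\lim_{j}\ \mathbb E_{Q_{1,j}}\big[\langle\mu_j-w_l,X\rangle f(q\langle w_l,X\rangle)\big]=\langle\bar\mu-\bar w_l,\bar z_l\rangle=\langle u-\bar w_l,\bar z_l\rangle\xrightarrow[l\to\infty]{}0 .$$

Let $l=l(j)$ grow slowly, and put $u_j=w_l(Q_{1,j})$, $v_j=\mu_j-u_j$ and $u_j^0=w_l(Q_{0,j})$. Then
$$\|u_j\|\to a,\qquad\|u_j^0\|\to a,\qquad\|v_j\|\to c,\qquad\langle u_j,v_j\rangle\to0 .$$
Along a further subsequence, $(\langle u_j,X\rangle,\langle v_j,X\rangle)$ converges in law under $Q_{1,j}$ to some $(Z_1,Z_2)$. Likewise $\langle u_j^0,X\rangle$ converges under $Q_{0,j}$ to some $Z_0$. Uniform integrability gives, for all $f$ and $q$,
$$\mathbb E[Z_2f(qZ_1)]=0,\qquad\mathbb Ef(qZ_1)=\mathbb Ef(qZ_0).$$
By uniqueness of Fourier transforms, $\mathbb E[Z_2\mid Z_1]=0$ and $Z_1$ has the law of $Z_0$. The same conclusion holds for monomials, because exponential tails make these transforms analytic in a strip.

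If $a,c>0$, then (C1) shows that $(Z_1/a,Z_2/c)$ is an obstruction with center $(a,c)$. If $c=0$, then $a\le\alpha_{\rm floor}$. If $a=0$, then $c\le b$. In every case $\alpha\le\alpha_{\rm lin}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 9

Fix a nonempty set $J$ of vertices, and root $T$ at one of them. For the subtree $\tau$ descending from any vertex, put
$$Y_\tau=\mathbb E\Big[X_{\rm root(\tau)}\prod_{ij\in E(\tau)}\langle X_i,X_j\rangle\ \Big|\ X_i,\ i\in J\Big].$$
We claim that $\|Y_\tau\|$ has $L^q$ norm $O(d^{|J\cap\tau|/2})$ for every $q$.

Let $Y_1,Y_2,\dots$ be the independent vectors attached to the children of the root of $\tau$. If that root is outside $J$, then $Y_\tau=\mathbb E_X[X\prod_i\langle X,Y_i\rangle]$, and Hölder's inequality gives $\|Y_\tau\|\le C\prod_i\|Y_i\|$. If it is in $J$, then $Y_\tau=X\prod_i\langle X,Y_i\rangle$, whose conditional $L^q$ norm is at most $C\sqrt d\prod_i\|Y_i\|$. The claim follows by induction.

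At the root of $T$ the factor $X$ is absent. The conditional expectation of the kernel given $(X_i)_{i\in J}$ therefore has second moment $O(d^{|J|-1})$. So two terms of the $U$-statistic that share $j\ge1$ samples have covariance $O(d^{j-1})$. Such pairs form an $O(n^{-j})$ fraction of all pairs. ∎

### C.2 Proof of Proposition 10

We may assume that $d$ is large and $n\le d^{1-1/k}$. Put $\rho=d^{-1/(2k)}$, so that $n/d\le\rho^2$ and $\rho^{2k}=1/d$. The notation $\tilde O$ hides powers of $\log d$. *Negligible* means $O(d^{-C})$ for every $C$.

Condition each $A_\sigma$, $\sigma\in\{0,1\}$, on $\|a\|\le\log^2d$. This has a negligible effect on the sample laws and on every fixed moment. Let $Z_{\sigma,n}=\int L_{\mathbf a}\,dA_\sigma^{\otimes n}$, and let $\mathcal A_n=\mathbb E_\gamma\sqrt{Z_{0,n}Z_{1,n}}$ be the Hellinger affinity. We have $\mathcal A_0=1$ and $\mathrm{TV}^2\le2(1-\mathcal A_n)$. It therefore suffices to prove
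$$|\mathcal A_n-\mathcal A_{n-1}|=O(\rho^{2(k-1)}).\tag{C.1}$$

**Step 1: adding one sample.** By (A.1), $L_{\mathbf a}=\lambda_1\cdots\lambda_n$, where $\varphi(a_n)\lambda_n$ is the density of $\theta^\top x_n$ given $\mathbf x,a_1,\dots,a_{n-1}$.

The projection of $\theta$ onto the span of $x_1,\dots,x_n$ is $U_n=\mathbf x^\top\Gamma_n^{-1}\mathbf a$. Write $U=U_{n-1}$, $y=U^\top x_n$ and $D=d-n+1$. Let $\tau$ be the distance from $x_n$ to the span of the earlier samples, and put $s=\tau^2/D$.

The remaining part of $\theta$ is rotation invariant in a space of dimension $D$. Thus $\theta^\top x_n$ has the law of $y+\tau(I-U^\top U)^{1/2}\omega$, where $\omega$ consists of $r$ coordinates of a uniform unit vector in $\mathbb R^D$. It follows that
$$\lambda_n=\frac{c_D\,s^{-r/2}\,e^{\|a_n\|^2/2}}{\det(I-U^\top U)^{1/2}}\Big(1-\frac{(a_n-y)^\top(I-U^\top U)^{-1}(a_n-y)}{sD}\Big)_+^{(D-r-2)/2},\tag{C.2}$$
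with $c_D=1+O(1/d)$.

Under both sample laws, $\Gamma_n$ dominates a Wishart matrix with $d-r$ degrees of freedom. So $1/\tau$ has bounded moments, and $\Gamma_{n-1}\succeq dI/4$ except with negligible probability. On the latter event, $\|U\|=\tilde O(\rho)$ for every possible $\mathbf a$.

Fix such data and let $x_n$ be standard Gaussian. Then $s$ is independent of $y$, with mean $1$ and variance $2/D$. Except with probability $e^{-c\log^6d}$, we have $\|y\|=\tilde O(\rho)$ and $|s-1|=\tilde O(d^{-1/2})$. In that case (C.2) gives
$$\lambda_n=\big(1+\tilde O(1/d)\big)\,\frac{\varphi_{s(I-U^\top U)}(a_n-y)}{\varphi(a_n)}=1+\tilde O(\rho).\tag{C.3}$$
We always have $\lambda_n\le Cs^{-r/2}e^{\log^4d}$, so the exceptional event contributes negligibly to every fixed moment. The ratio $z_\sigma=Z_{\sigma,n}/Z_{\sigma,n-1}$ is an average of values of $\lambda_n$, with weights that do not depend on $x_n$. Jensen's inequality yields
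$$\|z_\sigma-1\|_{L^q(x_n)}=\tilde O(\rho)\qquad\text{for every fixed }q.\tag{C.4}$$

**Step 2: replicas and diagrams.** A *replica of type $\sigma$* is a draw of $\mathbf a$ from the posterior $L_{\mathbf a}\,dA_\sigma^{\otimes n}/Z_{\sigma,n}$. Replicas are independent given $\mathbf x$, and superscripts label them. For a function $F$ of the data and finitely many replicas, write $\langle F\rangle_n$ for its posterior average, and put
$$\nu_n(F)=\mathbb E_\gamma\big[\sqrt{Z_{0,n}Z_{1,n}}\,\langle F\rangle_n\big].$$
Then $\nu_n(1)=\mathcal A_n$, and the weight is at most the average of the two likelihood ratios. The *overlaps*
$$R_n^{\ell m}=(U_n^\ell)^\top U_n^m=(\mathbf a^\ell)^\top\Gamma_n^{-1}\mathbf a^m$$
have norm at most $1$. By block inversion, the last row of $\Gamma_n^{-1}\mathbf a^m$ is $(a_n^m-y^m)^\top/\tau^2$, and
$$R_n^{\ell m}=R_{n-1}^{\ell m}+\tau^{-2}(a_n^\ell-y^\ell)(a_n^m-y^m)^\top.\tag{C.5}$$

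A *diagram* is a tensor contraction over a finite multigraph, subject to the following rules.

- Each node is labelled by a replica. If that replica has type $\sigma$, the node carries the $A_\sigma$-expectation of a tensor product of copies of $a$ and $I_r$, with one index for each incident edge. We use the original, unconditioned $A_\sigma$ here.
- An edge with end labels $\ell,m$ contracts its two indices through $R^{\ell m}$ (an *overlap edge*). If $\ell=m$, it may instead contract them through $I_r$ (a *plain edge*).
- For each label, the edges with that label at both ends form a forest.

The *size* of a diagram is the largest number of nodes that share a label. Every diagram is a bounded function of the overlaps.

A diagram with no overlap edge is a product of tree moments, each with at most as many vertices as the size. Indeed, a factor $I_r$ at a node just splices two edges together, and splicing cannot create a cycle.

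**Step 3: two recursions.** Put $t_n=n/(d-n+1)$. We show that
$$\mathcal A_n=\mathcal A_{n-1}+\nu_{n-1}(\mathsf H)+\tilde O(1/d),\tag{C.6}$$
where $\mathsf H$ is a linear combination of diagrams of size one, each with an overlap edge. We also show that every diagram $\mathsf G$ with an overlap edge satisfies
$$\nu_n(\mathsf G)=t_n\,\nu_{n-1}(\mathsf G')+\tilde O(1/d),\tag{C.7}$$
where $\mathsf G'$ is a linear combination of diagrams whose size is larger by at most one. The shapes and coefficients in both combinations do not depend on $n,d,A_0,A_1$.

For (C.6), take $F=1$. For (C.7), single out one overlap edge and write $\mathsf G=\langle R_n^{\ell m},M\rangle$, where the matrix $M$ is the rest of the diagram. Symmetry in the samples gives $\nu_n(\mathsf G)=t_n\nu_n(F)$, with
$$F=s^{-1}(a_n^\ell)^\top M\,(a_n^m-y^m).$$
On the support of the posterior, $\|a_n^m-y^m\|\le\tau$, so $|F|=\tilde O(d/\tau)$. We may therefore discard events that are negligible under both sample laws, and work in the setting of Step 1.

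Suppose that $F$ involves $m_\sigma$ replicas of type $\sigma$. By definition,
$$\nu_n(F)=\nu_{n-1}\Big(\mathbb E\Big[z_0^{1/2-m_0}z_1^{1/2-m_1}\,F\prod_j\lambda_n^j\Big]\Big),$$
where the inner expectation is over a standard Gaussian $x_n$ and independent $a_n^j$ drawn from their priors.

By (C.4), the events $|z_\sigma-1|>1/2$ are negligible under the Gaussian law, and hence, by Cauchy–Schwarz, under both sample laws. Replace each power $z_\sigma^{1/2-m_\sigma}$ by its Taylor polynomial at $1$ of degree $2k-1$. By Hölder's inequality, the error is $\tilde O(\rho^{2k})=\tilde O(1/d)$. Each positive integer power of $z_\sigma$ can be written using additional replicas. We are left with a fixed linear combination of terms $\nu_{n-1}(\mathbb E[F\prod_j\lambda_n^j])$.

In each term, make three replacements, each at a cost of $\tilde O(1/d)$.

1. Replace $R_n$ by $R=R_{n-1}$ inside $M$, using (C.5).
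2. Replace each $\lambda_n^j$ by the Gaussian ratio in (C.3).
3. Replace $s$ by $1$. In the typical range, the first two $s$-derivatives of the integrand are $\tilde O(1)$. The linear term averages out because $s$ is independent of the $y^j$ and has mean one. The quadratic term is $\tilde O(1/d)$.

The $y^j$ are jointly Gaussian with covariance blocks $R^{jj'}$. Let $R^\circ$ be this block matrix with its diagonal blocks set to zero, and let $\underline a=(a_n^j)_j$. Gaussian convolution gives
$$\mathbb E_y\prod_j\varphi_{I-R^{jj}}(a_n^j-y^j)=\varphi_{I+R^\circ}(\underline a).\tag{C.8}$$
Inserting the factor $a_n^m-y^m$ on the left amounts to applying $-(I-R^{mm})\nabla_m$ on the right. Since $\|R^\circ\|=\tilde O(\rho^2)$, the heat equation and Taylor's theorem give
$$\varphi_{I+R^\circ}=\sum_{q<k}\frac1{q!}\Big(\sum_{j<j'}\nabla_j^\top R^{jj'}\nabla_{j'}\Big)^q\varphi+\tilde O(1/d)\,\varphi\tag{C.9}$$
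on the support of $\underline a$. The same expansion holds for the gradient.

Divide by $\varphi(\underline a)$ and integrate over the priors. Each ratio $\nabla^q\varphi(a)/\varphi(a)$ is a linear combination of tensor products of $a$ and $I_r$. Every replica therefore acquires at most one new node of the permitted kind.

It remains to check the forest condition. The edges produced by (C.9) join distinct labels. The chosen edge is replaced by two edges. One is plain and joins its $\ell$-end to the new node labelled $\ell$. The other is plain or carries $R^{mm}$, and joins its $m$-end to the new node labelled $m$. If $\ell\ne m$, this adds a leaf to each of two forests. If $\ell=m$, it subdivides an edge. This proves (C.7).

For $F=1$, the terms with $q=0$ sum to the value of the Taylor polynomials at $z_0=z_1=1$, which is $1$. This proves (C.6).

**Step 4: cancellation.** Start from (C.6) and apply (C.7) for $k-1$ rounds. Set a diagram aside as soon as it has no overlap edge. All overlaps vanish when no samples remain, and $t_n=O(\rho^2)$. We obtain
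$$\mathcal A_n-\mathcal A_{n-1}=\sum_{j=1}^{\min(k-2,\,n-1)}c_j\,t_{n-1}\cdots t_{n-j}\,\mathcal A_{n-1-j}+O(\rho^{2(k-1)}).\tag{C.10}$$
Here $c_j$ is a fixed polynomial in the tree moments of $A_0$ and $A_1$ with at most $j+1\le k-1$ vertices.

By hypothesis, $c_j$ has the same value for the pair $(A_0,A_1)$ as for $(A_0,A_0)$. For the latter pair, every $\mathcal A_n$ equals $1$. Take $n=\lfloor d^{1-1/k}\rfloor$ in (C.10) for that pair, and let $d\to\infty$. The $j$-th term is $(c_j+o(1))\rho^{2j}$, so the first nonzero $c_j$ would dominate a sum that equals zero. Hence every $c_j$ vanishes, and (C.1) follows. ∎

### C.3 Proof of Theorem 8

For a rooted tree $\tau$ with child subtrees $\tau_i$, define $w_\tau=\mathbb E[X\prod_i\langle w_{\tau_i},X\rangle]$. Then $m_\tau=\mathbb E\prod_i\langle w_{\tau_i},X\rangle$.

Project $Q$ onto a subspace containing $\mu$ and all $w_\tau$ with at most $k$ vertices. By induction, these vectors and the corresponding tree moments are unchanged. Padding also leaves them unchanged. Thus every attainable list of tree moments is attained, with the same $\|\mu\|$, in one fixed dimension $r(k)$.

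Moments are continuous on the compact sets of Section 3, since the class is sub-exponential. So the null lists form a compact set, as do the lists with $\alpha\le\|\mu\|\le2b+1$. Agreement on a single edge forces $\|\mu\|\le2b$. Hence $\alpha_k$ is attained for $k\ge2$.

*Upper bound.* If $\alpha>\alpha_k$, the two compact sets are disjoint, so they are a positive distance apart. At $n=Md^{1-1/k}$, the variance in Lemma 9 is $O(1/M)$. Chebyshev's inequality gives a test once $M$ is a large constant.

*Lower bound.* If $\alpha\le\alpha_{k-1}$, some null and some alternative agree on all trees with fewer than $k$ vertices. Apply Proposition 10 and Lemma 2.

*The thresholds.* Reflect a one-dimensional null law of mean $b$ about $b$. The result lies in $\mathcal Q(2b)$ and has the same first two moments. In dimension one, $m_T=\prod_v\mathbb EX^{\deg v}$. Hence $\alpha_2=\alpha_3=2b$.

For an obstruction, every $w_\tau$ lies on the first axis, by induction. Its tree moments are then those of its first marginal, so $\alpha_k\ge\alpha_{\rm lin}$. Conversely, every monomial word is a linear combination of the $w_\tau$, so every monomial invariant is a linear combination of tree moments. Lemma 7, applied to pairs attaining $\alpha_k$, gives $\lim_k\alpha_k\le\alpha_{\rm lin}$. ∎

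### C.4 Proof of Theorem 11

We use the fact that $h=\varphi/(1-\Phi)$ satisfies $0<h'<1$ and $h''>0$ on $\mathbb R$ (Sampford, 1953).

Among submeasures of $N(0,1)$ of mass $1-\eta$, the mean is uniquely maximized by removing the lower tail. The maximum is $b(\eta)$, which is strictly increasing in $\eta$. A common law for the centers $0$ and $a\ge0$ exists exactly when $I(a,0)=2\Phi(-a/2)\ge1-\varepsilon$. This gives $b$ and $\alpha_{\rm floor}$.

Consider an obstruction with center $(a,b(\eta))$. For almost every $x_1$, the retained part of $N(b(\eta),1)$ has mean zero, and hence mass at most $1-\eta$. So $1-\varepsilon$ times the density of $X_1$ is bounded by both $\varphi$ and $(1-\eta)\varphi(\cdot-a)$. This gives $I(a,\eta)\ge1-\varepsilon$.

Conversely, let $C_\eta$ be $N(b(\eta),1)$ with its upper $\eta$-tail removed. The product of the normalized minimum with $C_\eta$ is an obstruction. This proves (5.2).

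*Part 1.* Suppose that a pair with $\|\mu\|=2b$ agrees on trees with at most four vertices. Both observed means then have length $b$, and the alternative's mean is $\mu/2$. The projections onto the mean directions must be $Z$ and $2b-Z$, where $Z$ is a standard normal conditioned to exceed $z=\Phi^{-1}(\varepsilon)$. The stars with at most three leaves force their first three moments to agree. But their third central moments are $h''(z)$ and $-h''(z)$, a contradiction.

*Part 2.* For small $a>0$, take $\eta=\varepsilon-a^3$. Then $I(a,\eta)\ge1-\eta-e^{-c/a^2}\ge1-\varepsilon$, while $b(\eta)^2=b^2-O(a^3)$. Hence $\alpha_{\rm lin}>b$. In particular, a maximizer $(a,\eta)$ of (5.2) has $a>0$.

For $a'$ slightly larger than this $a$, put $f_0=\varphi$, $f_1=(1-\eta)\varphi(\cdot-a')$ and $g=\min(f_0,f_1)$. Then $\int g=1-\varepsilon-\delta$, where $\delta\to0$ as $a'\downarrow a$.

Choose fixed compact intervals, $J_0$ far to the left and $J_1$ far to the right, such that $g$ and $f_\sigma-g$ stay bounded away from zero on $J_\sigma$. Let $u_\sigma$ be a bounded function supported on $J_\sigma$, with integral $1$ and vanishing moments of orders $1,\dots,k$. For small $\delta$, the functions
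$$B_\sigma=(g+\delta u_\sigma)/(1-\varepsilon)$$
are densities with the same first $k$ moments, and $(1-\varepsilon)B_\sigma\le f_\sigma$. The null $B_0$ and the alternative $B_1\otimes C_\eta$ agree on trees with at most $k$ vertices. Thus $\alpha_k>\alpha_{\rm lin}$.

*Part 3.* At $\varepsilon=1/100$, we have $b>0.0269$ and $\alpha_{\rm floor}<0.0251$.

For $\varepsilon=1/10$, start from $\min(f,g)=\sqrt{fg}\,e^{-|\log(f/g)|/2}$. For a standard normal $G$, it gives
$$I(a,\eta)=\sqrt{1-\eta}\;e^{-a^2/8}\,\mathbb Ee^{-|aG+\log(1-\eta)|/2}\le\sqrt{1-\eta}\;I(a,0),$$
because a convolution of even unimodal functions is largest at zero.

Define $f(s)=-\log I(\sqrt s,0)$ and $H(b(\eta)^2)=-\log(1-\eta)$. Then $f'(s)=h(x)/(8x)$ at $x=\sqrt s/2$, and $H'(b(\eta)^2)=1/(2h'(\Phi^{-1}(\eta)))$. Both derivatives decrease, since $h'<1<h(x)/x$ and $h''>0$. Hence
$$\Psi(s)=\tfrac12H(s)+f(\alpha_{\rm floor}^2-s)$$
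is concave on $[0,b^2]$.

We have $\Psi(0)=-\log0.9$. Since $\alpha_{\rm floor}>0.251$ and $b<0.196$,
$$2\Phi\Big(-\tfrac12\sqrt{\alpha_{\rm floor}^2-b^2}\Big)<0.94<\sqrt{0.9},$$
so $\Psi(b^2)>-\log0.9$. Therefore $\Psi\ge-\log0.9$ throughout the interval. If $a^2+b(\eta)^2>\alpha_{\rm floor}^2$, then $-\log I(a,\eta)>\Psi(b(\eta)^2)$, and $(a,\eta)$ is infeasible in (5.2). Thus $\alpha_{\rm lin}=\alpha_{\rm floor}$. ∎

### C.5 Proof of Theorem 12

Hölder's inequality and symmetry give $(1-\varepsilon)b\le2^{-1/p}\varepsilon^{1-1/p}$. Equality holds for the law with mass $\varepsilon$ at each of $\pm(2\varepsilon)^{-1/p}$ and the rest at zero. In particular, $b<1/4$.

**Upper bound.** Let $m=\mathbb E_QX$. Every null has $\|m\|\le b$, and every alternative has $\|m\|\ge\alpha-b$. Using the statistic of Section 3, we may assume that $\|\mu\|\le1$, that $\|m\|\ge(\alpha-b)/2$, and that $\|m\|$ is known up to $o(1)$.

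Put $e=m/\|m\|$. Under the alternative, $\|m-\mu\|\le b$ implies $\langle e,\mu\rangle\ge\sqrt{\alpha^2-b^2}\ge5\varepsilon$. By symmetry of the noise $Y$,
$$\big|(1-\varepsilon)\,\mathbb E_Q\sin\langle e,X\rangle-\sin\langle e,\mu\rangle\,\mathbb E\cos\langle e,Y\rangle\big|\le\varepsilon .$$
Also $\mathbb E\cos\langle e,Y\rangle\ge1/2$. So $(1-\varepsilon)\mathbb E_Q\sin\langle e,X\rangle$ is at most $\varepsilon$ under the null and at least $1.1\varepsilon$ under the alternative.

It remains to estimate $\mathbb Ee^{i\omega\langle m,X\rangle}$ for bounded $\omega$. As in Appendix B.2, we may assume $\|X\|^2\le Md$. From one batch of $n$ samples, form
$$g(x)=\prod_{j\le n}\big(1+i\omega\langle X_j,x\rangle/n\big),$$
and average $g$ over a second batch. Put $u(x)=1+i\omega\langle m,x\rangle/n$ and $V=\operatorname{Cov}X$. Then
$$\mathbb Eg(x)=u(x)^n,\qquad\mathbb E\,g(x)\overline{g(x')}=\big(u(x)\overline{u(x')}+\omega^2x^\top Vx'/n^2\big)^n .$$
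Both have modulus at most $e^{Cd/n}$. Now use $|z^n-z'^n|\le n|z-z'|\max(|z|,|z'|)^{n-1}$. It bounds the bias at $x$ by $Ce^{Cd/n}\langle m,x\rangle^2/n$, and the covariance at $x,x'$ by $Ce^{Cd/n}|x^\top Vx'|/n$.

The estimator therefore has bias $O(e^{Cd/n}/n)$ and variance $O(e^{Cd/n}\sqrt d/n)$. Both tend to zero for $n=\lceil4Cd/\log d\rceil$.

**Lower bound.** Since $\alpha<2b$, we can choose $\alpha'>\alpha$, $\varepsilon'<\varepsilon$, a finitely supported symmetric law $P^\circ$ on $\mathbb R$ with $p$-th moment below $1$, and a law $B_0$ of mean $\alpha'/2$ with $(1-\varepsilon')B_0\le P^\circ$. Let $B_1$ be the reflection of $B_0$ about $\alpha'/2$. Then $\Delta=B_0-B_1$ annihilates polynomials of degree at most two.

Take a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$, and put $u=\Delta*\big(L^{-1}K(\cdot/L)\big)$. Taylor's theorem gives $|u(x)|\le CL^{-4}(1+|x|/L)^{-5}$. Hence
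$$\int(1+|x|^p)\,|u(x)|\,dx=O(L^{p-3})\to0\qquad(L\to\infty).$$
Let $\beta=\int u_+=\int u_-$, and define
$$A_0=\frac{B_0+u_-}{1+\beta},\qquad A_1=\frac{B_1+u_+}{1+\beta}.$$

Add $u_-$ and its reflection about $0$ to $P^\circ$, and normalize. For a large fixed $L$, the result is symmetric, has $p$-th moment below $1$, and dominates $(1-\varepsilon)A_0$. The same construction about $\alpha'$ works for $A_1$.

Both $A_\sigma$ have moments of all orders, and their Fourier transforms agree on $[-1/L,1/L]$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ then gives
$$\|(A_0-A_1)*N(0,v)\|_1\le Ce^{-cv}\qquad(v>0).\tag{C.11}$$

Draw $\theta\sim N(0,I/d)$ and set $x_i=a_i\theta+\sqrt{s_i}\,g_i$, where $a_i\sim A_\sigma$, $g_i\sim N(0,I)$, and $s_i$ is uniform on $[\eta,2\eta]$. Take $\eta$ to be a small constant. With probability $1-o(1)$ over $\theta$, this is a valid null for $\sigma=0$ and a valid alternative for $\sigma=1$.

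Change the law of the $a_i$ from $A_0$ to $A_1$ one index at a time. At index $i$, reveal $(a_j,s_j,x_j)$ for all $j\ne i$, and put $\Lambda=\sum_{j\ne i}a_j^2/s_j$. The posterior of $\theta$ is $N(\bar\theta,vI)$ with $v=1/(d+\Lambda)$. Given the $a_j$ and $s_j$, the vector $\bar\theta$ is centered Gaussian with covariance at most $\Lambda I/d^2$. A fourth-moment bound on $\Lambda$ shows that $\|\bar\theta\|^2\le Cn/d$ except with probability $O(n^{-2})$.

Given $a_i$ and $s_i$, the remaining sample has law $N(a_i\bar\theta,(s_i+va_i^2)I)$. Since $s_i$ is uniform, deleting $va_i^2$ costs $O(1/d)$ in total variation. After that deletion, (C.11) bounds the cost of changing the law of $a_i$ by $Ce^{-cd/n}$. The two mixtures are therefore at distance
$$O\big(ne^{-cd/n}+n/d+1/n\big),$$
which tends to zero for $n=\lfloor cd/(2\log d)\rfloor$. Lemma 2 completes the proof. ∎
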